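# The Approximability of Max-Min Data Gathering Trees in Layered and General Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of building a data gathering tree whose lightest branch at the root carries as many messages as possible. Levin, Segal and Shpungin related its 3-layered case to the Santa Claus problem and obtained an inapproximation bound of 2. We show that with one more layer the problem is NP-hard to approximate within $n^{1-\varepsilon}$, where $n$ is the number of nodes. With one message per node, five layers give hardness $n^{1/2-\varepsilon}$, while four layers admit a (large) constant ratio. For arbitrary directed networks in which $m$ nodes can transmit directly to the root, we give an $m$-approximation, which is also a $\sqrt n$-approximation with one message per node. On such networks, for every fixed $m\ge2$, ratio $m-\varepsilon$ is NP-hard. Thus, unless P = NP, both exponents, both numbers of layers and the ratio $m$ are best possible.**

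## I. Introduction

Sensors in a wireless network often report to a base station along a fixed tree. Without aggregation, each child of the base station forwards every message produced in its subtree. A well-designed tree divides this work evenly among the children.

Levin, Segal and Shpungin [1] formalized this goal in their scheduling model. We consider two of their objectives.

**The heaviest branch** – In the minDGS problem the largest branch load is minimized. It is shown in [1] that the best achievable ratio on general graphs is of logarithmic order.

**The lightest branch** – In the maxDGS problem the smallest branch load is maximized. Here [1] gives algorithms only for 3-layered graphs, together with a lower bound of 2.

We determine how far the results for maxDGS can be extended, and find that the two objectives behave very differently. A node forwards all its traffic to one parent, so a large source excludes other branches from every relay on its route. A single layer of such relays is enough to rule out any useful guarantee.

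The remainder of this section gives the model, the results and the related work. Section II treats layered graphs, Section III treats general graphs, and Section IV concludes.

### A. Definition of terms and network model

We use the following terms.

- The network is a directed graph $G=(V,E)$ with $n$ nodes and a root $r$ that every node can reach.
- Each node $v\ne r$ has $q(v)\in\mathbb Z^+$ messages, and $q(B)=\sum_{v\in B}q(v)$.
- A *gateway* is a node with an edge to $r$. The number of gateways is $m$.
- A *data gathering tree* is a spanning tree of $G$ directed towards $r$. A *branch* $B$ is the subtree of a child of $r$, and its *load* is $q(B)$. The *value* of the tree is its smallest branch load.
- $G$ is *$k$-layered* if $V$ is partitioned into $X_1=\{r\},X_2,\dots,X_k$ and every edge leads from some $X_i$ to $X_{i-1}$.

**[maxDGS problem]**
**Input:** A network $G$, a root $r$ and message quantities $q$.
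**Output:** A data gathering tree.
**Objective:** Maximize the value of the tree.

We write $OPT$ for the optimum and **1-maxDGS** for the case $q\equiv1$. A $\rho$-approximation returns a tree of value at least $OPT/\rho$ in polynomial time. An instance is *normal* if the only edge leaving each gateway is its edge to $r$. Layered instances are normal.

*Observation 1:* In a normal instance, any family of disjoint trees in $G-r$, one directed towards each gateway, extends to a data gathering tree without decreasing any load.

Indeed, while some node other than $r$ is uncovered, some such node has an edge into one of the trees and can be attached to it.

### B. Our contribution

Our main result is Theorem 1, which raises the lower bound for maxDGS from 2 to $n^{1-\varepsilon}$ on four layers. It also gives $n^{1/2-\varepsilon}$ for 1-maxDGS on five layers. Theorem 2 shows that the fifth layer is needed. Theorems 3 and 4 show that the exact threshold on general directed graphs with a fixed number $m$ of gateways is $m$, and that neither exponent in Theorem 1 can be increased. Figure 1 collects the bounds.

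| Graph | $q$ | Achievable ratio | NP-hard ratio |
|---|---|---|---|
| 3-layered | $1$ | $1$ ([1]) | – |
| 3-layered | $\mathbb Z^+$ | $4+\varepsilon$ ([7]) | $2-\varepsilon$ ([1], [2]) |
| 4-layered | $1$ | $O(1)$ (Theorem 2) | $2-\varepsilon$ (Remark 2) |
| $k$-layered, $k\ge4$ | $\mathbb Z^+$ | $m<n$ (Theorem 4) | $n^{1-\varepsilon}$ (Theorem 1) |
| $k$-layered, $k\ge5$ | $1$ | $\sqrt n$ (Theorem 4) | $n^{1/2-\varepsilon}$ (Theorem 1) |
| General, fixed $m\ge2$ | $1$ or $\mathbb Z^+$ | $m$ (Theorem 4) | $m-\varepsilon$ (Theorem 3) |

Figure 1: Bounds for maxDGS.

### C. Previous work

On three layers, maxDGS is the restricted Santa Claus problem, and the lower bound of 2 comes from Bezáková and Dani [2]. The algorithm used in [1] is that of Bansal and Sviridenko [3]. Constant ratios have since been obtained through Haxell's theorem on hypergraph matchings [4]–[7], for example $4+\varepsilon$ by Davies et al. [7]. We know of no earlier lower bound above 2 for maxDGS, and of no earlier guarantee beyond three layers.

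Even the unrestricted Santa Claus problem has an $O(n^\varepsilon)$-approximation for every fixed $\varepsilon>0$ [8], so its hardness cannot account for Theorem 1. Recent work treats max-min *degree* arborescences [9]–[11], where the objective is the number of children of a node. A constant ratio is also known for restricted submodular valuations [10]. In our setting a source is useless without a relay, so the value of a set of nodes is not submodular.

The min-max objective is the confluent flow problem of Chen et al. [12]. Shepherd and Vetta [13] proved polynomial hardness for confluent flows with non-uniform capacities, whereas our instances have no capacities. Casel et al. [14] gave a 3-approximation for max-min connected partition of an undirected graph when the roots of the parts are not prescribed. Remark 1 shows that prescribing the roots makes that problem polynomially hard to approximate. Borrowed techniques are credited where they are used.

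## II. Layered graphs

We first prove the polynomial lower bounds. We then give an algorithm for the one case beyond three layers that they do not cover.

### A. Inapproximation for four and five layers

We reduce from 3-SAT. Variables are represented by rings, as in the classical reduction to 3-dimensional matching [15]. The routes of the heavy sources in a ring block one of two large sets of relays, and a clause can collect messages only from unblocked relays.

Let $\varphi$ have $\nu$ variables and $\mu$ clauses, and let $M\ge4$ be an integer. Put $\ell=\mu M$ and split $\mathbb Z_\ell$ into blocks $J_1,\dots,J_\mu$ of size $M$. For every variable $x$ and every $i\in\mathbb Z_\ell$, create

- a *guard* $g_{x,i}$ in $X_2$,
- two *relays* $u_{x,i}$ and $u_{\bar x,i}$ in $X_3$,
- a *source* $b_{x,i}$ in $X_4$,

with the edges
$$b_{x,i}\to u_{x,i}\to g_{x,i},\qquad b_{x,i}\to u_{\bar x,i}\to g_{x,i+1}.$$
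For clause $j$ create a node $c_j$ in $X_2$. Add an edge $u_{\lambda,i}\to c_j$ for every literal $\lambda$ of the clause and every $i\in J_j$. All nodes of $X_2$ have an edge to $r$. Sources have $M$ messages, and all other nodes except $r$ have one.

In the *unit version*, each source instead has one message and $M-1$ private leaves in $X_5$, each with one message. In either version, more layers can be added by hanging a directed path behind one source. The next two lemmas apply to all these variants.

*Lemma 1:* If $\varphi$ is satisfiable, then $OPT\ge M$.

*Proof:* Fix a satisfying assignment, and route every source through the relay of its false literal. Each guard receives one source. For each clause $j$, choose a true literal $\lambda$ in it and attach the $M$ relays $u_{\lambda,i}$, $i\in J_j$, to $c_j$. These trees are disjoint, and Observation 1 applies. ■

*Lemma 2:* If $OPT\ge4$, then $\varphi$ is satisfiable.

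*Proof:* Consider a tree of value at least 4. A guard's branch without a source contains at most the guard and its two relays. Hence every guard receives a source.

The guard $g_{x,i}$ can receive only $b_{x,i}$, through $u_{x,i}$, or $b_{x,i-1}$, through $u_{\bar x,i-1}$. Variable $x$ has $\ell$ guards and $\ell$ sources, so each of its guards receives exactly one source and each of its sources goes to a guard. If $b_{x,i}$ goes to $g_{x,i+1}$, then $b_{x,i+1}$ must go to $g_{x,i+2}$, and so on around the ring. Therefore either all sources of $x$ use the relays of $\bar x$, or all use the relays of $x$. Set $x$ true in the first case and false in the second.

Every relay of a false literal now lies in a guard's branch. The branch of $c_j$ contains a relay adjacent to $c_j$, since its load exceeds 1. That relay belongs to a true literal of clause $j$. ■

*Theorem 1:* Fix $\varepsilon\in(0,1/2)$ and $k$. On $k$-layered graphs it is NP-hard to approximate

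(a) maxDGS within $n^{1-\varepsilon}$ if $k\ge4$, even when $q$ takes only two values, both at most $n$;

(b) 1-maxDGS within $n^{1/2-\varepsilon}$ if $k\ge5$.

*Proof:* Let $h=\mu\nu$ and $M=(18h)^{\lceil1/\varepsilon\rceil}+k$. The construction has polynomial size, and $n^\varepsilon>M^\varepsilon\ge18h$. By Lemmas 1 and 2, any ratio below $M/3$ decides satisfiability.

In case (a), $n\le1+\mu+4hM+k\le6hM$, so $n^{1-\varepsilon}<M/3$. In case (b), the unit version has $n\le6hM^2$, so $n^{1/2-\varepsilon}<M/3$. ■

*Remark 1:* The proof of Lemma 2 does not need the edge directions. It uses only that the branches are disjoint, are connected in the undirected graph underlying $G-r$, and contain one gateway each. So both bounds also hold for partitioning an undirected graph into connected parts with prescribed roots so as to maximize the lightest part, with and without node weights respectively.

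### B. A constant approximation for 1-maxDGS on four layers

The reduction needs large indivisible sources behind the relays. We show that without them a constant ratio is possible. We make no attempt to optimize the ratio or the running time.

We use integrality of flows and two standard facts about nonnegative edge weights in a bipartite graph.

- **(F1)** By cancelling cycles, one can shrink the support to a forest in polynomial time without changing the total weight at any node.
- **(F2)** If the total at each node is at most 1 and the overall total is an integer $t$, then the weights are the edge probabilities of a random matching of size exactly $t$.

Call the nodes of $X_3$ *relays* and the nodes of $X_3\cup X_4$ *items*. For a relay $v$, let $I(v)$ consist of $v$ and its in-neighbors. Put
$$c=3264=12\cdot272,\qquad \sigma=\left\lfloor\frac{OPT-1}{2c^2}\right\rfloor,\qquad\theta=c\sigma .$$
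If $\sigma=0$, every tree has ratio at most $2c^2$, so assume $\sigma\ge1$. The algorithm tries all $\sigma\le n$ for which the program below is feasible, and keeps the best tree.

*1) Reserving relays:* We use nonnegative variables $z_a,x_{av},y_{vw},f_{avw}$, where $a$ is a gateway, $v$ is a relay (adjacent to $a$ when both appear) and $w\in I(v)$. Write $p_v=\sum_ax_{av}$ and $f_{av}=\sum_wf_{avw}$. For all values of the free indices we require
$$z_a+\sum_vx_{av}=1,\tag{1}$$
$$\sum_wy_{vw}=\theta p_v,\qquad y_{vw}\le p_v,\tag{2}$$
$$\sum_vf_{av}=2c\theta z_a,\qquad f_{av}\le\theta z_a,\qquad\sum_vf_{avw}\le z_a,\tag{3}$$
$$p_v+\frac1\theta\sum_af_{av}\le1,\tag{4}$$
$$\sum_vy_{vw}+\sum_{a,v}f_{avw}\le1.\tag{5}$$

An optimal tree gives a feasible solution. If gateway $a$ has a child whose subtree has at least $\theta$ nodes, choose one such child $v$. Set $x_{av}=1$, and set $y_{vw}=1$ for $\theta$ nodes $w$ of that subtree. Otherwise set $z_a=1$, choose $2c\theta\le OPT-1$ items in the branch of $a$, and set $f_{avw}=1$ for each chosen item $w$ and its relay $v$. All other variables are zero.

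Compute any feasible solution. A relay is *reserved* if $p_v\ge1/c$, and *open* otherwise. By (2), (5) and integrality of flows, we can give the reserved relays $v$ pairwise disjoint subsets of $I(v)$ of size $\sigma$.

Let $F_a=\sum_{v\text{ open}}f_{av}$. Call $a$ *spread* if $z_a>0$ and $F_a\ge c\theta z_a$. For a set $C$ of gateways put
$$Z_C=\sum_{a\in C\text{ spread}}z_a,\qquad x_{Cv}=\sum_{a\in C}x_{av},\qquad Y_C=\sum_{v\text{ open}}x_{Cv}.$$
The next lemma applies the clustering method of [3].

*Lemma 3:* One can find disjoint sets of gateways, called *clusters*, in polynomial time such that:

(i) after any one gateway is removed from each cluster, all remaining gateways of the network can be matched to distinct adjacent reserved relays;

(ii) every cluster $C$ has $Z_C+Y_C\ge1/2$.

*Proof:* Give the edge between a gateway $a$ and a reserved relay $v$ the weight $x_{av}+f_{av}/\theta$. By (4), each relay has total weight at most 1. If a gateway has total above 1, scale its edges so that the total is 1. Let $d_a$ be 1 minus the total at $a$.

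If $a$ is not spread, (3) gives $\sum_{v\text{ reserved}}f_{av}/\theta\ge z_a$. With (1), this shows that $\sum_{a\in C}d_a\le Z_C+Y_C$ for every set $C$ of gateways.

Apply (F1), discard isolated relays, and root each tree of the forest at a gateway. At every relay that has children, keep a heaviest child edge and cut the other child edges. Each cut edge has weight at most $1/2$. In each resulting component the top node is a gateway and all relays have degree at most 2.

If a component has a relay of degree 1, re-root it there and match each gateway to its parent. Otherwise the component has $t$ gateways and $t-1$ relays for some $t$, and we declare its gateways a cluster. Re-rooting at the removed gateway and matching the others to their parents proves (i).

The only cut edge that can meet a gateway of this cluster is the parent edge of its top node. The total weight at its gateways is therefore at most $(t-1)+1/2$. Hence $\sum_{a\in C}d_a\ge1/2$, which proves (ii). ■

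*2) Serving the clusters:* It remains to serve one gateway per cluster through open relays. We temporarily let clusters share relays.

Give each open relay $\sigma$ *slots*. A *resource* is a slot or an item. A *link* is a pair consisting of a slot of some relay $v$ and an item of $I(v)$. An *option* of a cluster $C$ is either

- the set of all open relays adjacent to one gateway of $C$, or
- a set of at most 68 open relays, each adjacent to some gateway of $C$.

A *bundle* for $C$ is a set of pairwise disjoint links whose relays lie in a single option of $C$. Its size is its number of links.

*Lemma 4:* Let $S$ be a nonempty set of clusters, and let $D$ be a set of at most $204\sigma|S|$ resources. In polynomial time one can find, for some cluster of $S$, a bundle of size $34\sigma$ that avoids $D$.

*Proof:* We construct a random bundle of size $68\sigma$ for every cluster, so that each resource lies in at most $1/6$ of a bundle in expectation.

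*Case 1: $Z_C\ge1/4$.* Choose a spread gateway $a\in C$ with probability $z_a/Z_C\le4z_a$. Give the link between a slot of $v$ and an item $w$ the weight $68f_{avw}/F_a$. These weights sum to $68\sigma$. Since $F_a\ge c\theta z_a$, the totals at a slot of $v$ and at an item $w$ are at most
$$\frac{68f_{av}}{c\theta z_a}\qquad\text{and}\qquad\frac{68\sum_vf_{avw}}{c^2z_a},$$
respectively. Both are at most 1 by (3), so (F2) gives a random bundle. Multiply these bounds by $4z_a$ and sum over $a$. By (4) and (5), all clusters of this case together use any resource at most $272/c=1/12$ times in expectation.

*Case 2: $Z_C<1/4$.* Then $Y_C\ge1/4$. For open $v$, the numbers $68x_{Cv}/Y_C$ sum to 68 and satisfy
$$68x_{Cv}/Y_C\le272x_{Cv}\le272p_v<1/12.$$
Choose a random set of exactly 68 open relays with these inclusion probabilities. It is an option of $C$.

For each chosen $v$, give the link between a slot of $v$ and an item $w$ the weight $y_{vw}/(\theta p_v)$. By (2), each slot of a chosen relay has total 1, and each item has total at most $68\sigma/\theta\le1$. Again (F2) gives a random bundle of size $68\sigma$. Over all clusters of this case, the expected use of a slot of $v$ is at most $272p_v\le1/12$. By (5), the expected use of an item $w$ is at most
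$$\sum_{v:\,p_v>0}272p_v\cdot\frac{\sigma y_{vw}}{\theta p_v}\le\frac1{12}.$$

The random bundles of the clusters of $S$ thus contain, in expectation, at most $|D|/6\le34\sigma|S|$ resources of $D$, counted with multiplicity. Some cluster of $S$ therefore has a bundle of size $68\sigma$ in which at most $34\sigma$ links meet $D$. Its other links contain the required bundle. To find one, compute a maximum matching avoiding $D$ for each of the polynomially many options. ■

Lemma 4 is a condition of Haxell's type. The next procedure is a recursive form of the local search with lazy updates of [6], [7]. It maintains pairwise disjoint *assigned* bundles of size $2\sigma$, at most one per cluster.

---
**Algorithm 1** IMPROVE$(S,D)$, where $s=|S|\ge1$ and $|D|\le68\sigma s$

1. Use Lemma 4 repeatedly to find pairwise disjoint *candidate* bundles of size $34\sigma$, avoiding $D$, for $\lceil s/2\rceil$ distinct clusters of $S$. Let $D'$ consist of $D$ and the resources of the candidates.
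2. While the set $S'$ of clusters whose assigned bundles meet $D'$ has size at least $2s$, call IMPROVE$(S',D')$.
3. For each candidate with at least $2\sigma$ links disjoint from all assigned bundles, assign $2\sigma$ such links to its cluster, replacing its old bundle if it has one.
---

*Lemma 5:* Pairwise disjoint bundles of size $2\sigma$, one for every cluster, can be found in polynomial time.

*Proof:* We prove three properties of a call by downward induction on $s\le m$:

- every bundle assigned during the call avoids $D$;
- at least $s/4$ clusters of $S$ receive new bundles;
- the call generates at most $3(m/s)^2$ calls, including itself.

Before each choice in Step 1, fewer than $s/2$ candidates exist. So more than $s/2$ clusters of $S$ remain, and at most $68\sigma s+68\sigma s/2=102\sigma s$ resources are forbidden. Lemma 4 therefore applies.

In Step 2 we have $|D'|\le136\sigma s\le68\sigma|S'|$, so the recursive calls are legal. By induction they assign only bundles avoiding $D'\supseteq D$, and each call shrinks $|S'|$ to at most $3/4$ of its size. The loop thus ends. The candidates avoid $D$ as well, so the first property holds.

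Read backwards, the sizes of these recursive calls are at least $2s(4/3)^j$ for $j=0,1,\dots$. The total number of calls is therefore at most
$$1+\frac34\left(\frac ms\right)^2\sum_{j\ge0}\left(\frac9{16}\right)^j=1+\frac{12}7\left(\frac ms\right)^2\le3\left(\frac ms\right)^2 .$$

At the start of Step 3, fewer than $2s$ assigned bundles meet $D'$. Each has $4\sigma$ resources, so together they meet fewer than $8\sigma s$ candidate links. A candidate fails only if more than $32\sigma$ of its links are met. Hence fewer than $s/4$ candidates fail, and at least $s/4$ succeed. This completes the induction.

Finally, start with no assigned bundles. While the set $S$ of clusters without a bundle is nonempty, call IMPROVE$(S,\emptyset)$. No cluster loses a bundle without receiving another, so $m$ such calls suffice. ■

*Theorem 2:* 1-maxDGS on 4-layered graphs has a deterministic polynomial-time approximation with constant ratio $272c^2<3\cdot10^9$.

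*Proof:* Take the bundles of Lemma 5. Give each open relay all the items linked to its slots, of which there are at most $\sigma$.

We remove the sharing of relays by the rounding of [2], [16]. Weight the edge between a cluster and a relay by the number of that relay's slots in the cluster's bundle. Apply (F1), root each tree at a cluster, and give each relay with its items to its parent. A cluster has total weight $2\sigma$ and loses only its parent edge, of weight at most $\sigma$. It therefore receives relays from a single option that together hold at least $\sigma$ items.

If the option is of the first kind, its gateway takes all these relays. Otherwise one of the relays holds at least $\sigma/68$ items, and an adjacent gateway of the cluster takes that relay. By Lemma 3(i), every other gateway can take its own reserved relay with $\sigma$ items.

Now each relay serves at most one gateway, and each gateway claims at least $\sigma/68$ items. An item is claimed at most twice, once through an open relay and once through a reserved one. Giving each claim weight $1/2$ and applying integrality of flows leaves every gateway $\lfloor\sigma/136\rfloor$ items of its own. Counting the gateway itself, Observation 1 yields a tree of value at least
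$$1+\lfloor\sigma/136\rfloor\ge(\sigma+1)/136 .$$
Since $OPT\le2c^2(\sigma+1)$, the ratio follows. ■

*Remark 2:* Ratio $2-\varepsilon$ is NP-hard here, by a standard reduction for restricted allocation. Satisfiability is NP-hard when each literal occurs at most twice (eliminate pure literals from the three-occurrence instances of [17]). Create a gateway for every literal and every clause. By a relay of weight $W$ we mean a relay with $W-1$ private leaves.

The two literals of a variable share a relay of weight $2W$. Each literal also has two relays of weight $W$, and shares a different one with each clause containing it. Each clause has a private relay of weight $W$. A satisfying assignment gives value at least $2W+1$, with the large relays going to the true literals. Conversely, if the value exceeds $W+1$, each clause takes a relay from one of its literals, and that literal must own its large relay. This defines a satisfying assignment. The gap tends to 2 as $W$ grows.

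## III. General graphs

We now measure the ratio by the number of gateways. We prove the lower bound first and then match it.

### A. Inapproximation for a fixed number of gateways

As in [1], [12], [18], we use the following problem as a gadget. It is NP-hard by [19].

**Two disjoint directed paths problem:**
**Instance:** A directed graph $H$ and distinct nodes $s_1,t_1,s_2,t_2$.
**Question:** Are there node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Delete the nodes that reach neither $t_1$ nor $t_2$. If this deletes $s_1$ or $s_2$, the answer is no. Otherwise let $h$ be the number of remaining nodes, and let $W$ be a positive integer.

Create gateways $a_0,\dots,a_{m-1}$ and copies $H^1,\dots,H^{m-1}$ of $H$. For each $i\ge1$, add the edges $t_1^i\to a_0$ and $t_2^i\to a_i$. Attach $W$ private leaves to each $s_1^i$, $mW$ to each $s_2^i$, and $W$ to $a_0$. Every node other than $r$ has one message. The instance is normal.

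*Lemma 6:* If the two paths exist, then $OPT\ge mW$. Otherwise $OPT\le W+mh$.

*Proof:* If the paths exist, use them in every copy. Each $a_i$ with $i\ge1$ receives the $mW$ leaves of $s_2^i$, and $a_0$ receives $W+(m-1)W$ leaves.

Suppose the paths do not exist, and consider any tree. If some $s_2^i$ is outside the branch of $a_i$, that branch has load at most $W+h+1$. Otherwise the branch of each $a_i$ with $i\ge1$ contains a path from $s_2^i$ to $t_2^i$ in $H^i$. Then no $s_1^i$ lies in the branch of $a_0$, since its route to $t_1^i$ would be disjoint from that path. So $a_0$ has load at most $W+(m-1)h+1$. Both bounds are at most $W+mh$. ■

*Theorem 3:* For every fixed $m\ge2$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate 1-maxDGS within $m-\varepsilon$ on directed graphs with $m$ gateways.

*Proof:* With $W=\lceil m^2h/\varepsilon\rceil$, the gap in Lemma 6 is
$$\frac{mW}{W+mh}=m-\frac{m^2h}{W+mh}>m-\varepsilon.\qquad■$$

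### B. An $m$-approximation for the maxDGS problem

In a general graph, a gateway need not be a child of $r$ in the tree. We first remove this freedom.

*Lemma 7:* Every instance reduces in polynomial time to a normal instance with at most $m$ gateways, the same total number of messages and the same optimum. Trees of the new instance convert to trees of the old one with the same value.

*Proof:* Call a strong component of $G-r$ *terminal* if no edge of $G-r$ leaves it. Every terminal component contains a gateway, and every node of $G-r$ reaches a terminal component. Contract each terminal component into one gateway holding all its messages, and delete all other edges into $r$. A tree of this instance expands to a tree of $G$ with the same loads, by routing each component internally to one of its original gateways.

Conversely, in any tree of $G$, a terminal component is covered by the branches rooted inside it, and there is at least one such branch. After contraction these branches form a single tree. The trees of different components are disjoint, so Observation 1 gives a solution of no smaller value. ■

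Assume from now on that the instance is normal, and fix an integer target $t\ge1$. A *state* is a family of disjoint trees $B_1,\dots,B_m$, one directed towards each gateway. Nodes of $G-r$ outside these trees are *free*. The tree $B_i$ is *short* if $q(B_i)<t/m$.

Contract each short tree into a sink, merge parallel edges, and delete $r$ and the other trees. The state is *feasible* if this network has a nonnegative flow in which each sink $B_i$ receives exactly $t-q(B_i)$, and each free node $v$ satisfies
$$0\le \mathrm{out}(v)-\mathrm{in}(v)\le q(v),\qquad \mathrm{out}(v)\le t.$$
One maximum flow computation tests feasibility.

The *initial state* consists of the gateways alone. It is feasible whenever $t\le OPT$, since the required messages can be sent along an optimal tree.

---
**Algorithm 2** GROW$(G,q,r)$

1. By binary search, find $t$ such that the initial state is feasible for $t$ and infeasible for $t+1$. Then $t\ge OPT$.
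2. While some tree is short, find a free node with an edge into a short tree such that attaching it keeps the state feasible, and attach it.
3. Complete the tree by Observation 1.
---

If $Q$ is the total number of messages, the initial state is feasible for $t=1$ and infeasible for $t=mQ+1$, so Step 1 is well defined. For Step 2 we use the sawtooth cycles of Chen et al. [12], followed by a counting argument.

*Lemma 8:* In a feasible state with a short tree, the node required in Step 2 exists.

*Proof:* Choose a flow witnessing feasibility whose support is minimal under inclusion. Form a directed graph $\Gamma$ from the support edges, called *forward* edges, together with the reverse of each support edge that enters a sink.

We claim that every simple cycle of $\Gamma$ consists of an edge into a sink and its reverse. Given any other simple cycle, let $\eta>0$ be the smallest flow on its forward edges. Subtract $\eta$ on those edges, and add $\eta$ on the edges that the cycle traverses in reverse. A sink on the cycle is entered forwards and left in reverse, so its inflow is unchanged. A free node on the cycle is always left forwards. If it is entered forwards, its inflow and outflow both drop by $\eta$. If it is entered in reverse, both are unchanged. The new flow is feasible and has smaller support, a contradiction.

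Every sink has positive inflow, and every free node with positive inflow has positive outflow. Hence every node reachable in $\Gamma$ from a sink has an outgoing edge. Among these nodes, choose a strong component $K$ that no edge of $\Gamma$ leaves. It contains an edge, and each of its edges lies on a simple cycle.

By the claim, each edge of $K$ joins a free node to a sink, and the undirected graph underlying $K$ is a tree. Since no edge leaves $K$, its free nodes send flow only to its sinks, and its sinks receive flow only from its free nodes.

Let $K$ have $p$ sinks and $p'$ free nodes. Suppose each of these free nodes sends flow to at least two sinks. Counting the edges of the tree gives $2p'\le p+p'-1$, so $p'\le p-1$. The sinks of $K$ then receive at most $(p-1)t$ in total. But they are short, so they receive more than $p(t-t/m)\ge(p-1)t$, a contradiction.

Thus some free node $v$ of $K$ sends all its flow to one sink $B_i$. Attach $v$ to $B_i$. The enlarged tree receives
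$$t-q(B_i)-\mathrm{out}(v)+\mathrm{in}(v)\ \ge\ t-q(B_i)-q(v).$$
If it is still short, remove its excess inflow along flow paths. Otherwise remove all its inflow in the same way. The constraints at free nodes and the inflows of the other sinks are preserved, so the new state is feasible. ■

*Theorem 4:* On every directed network, maxDGS has a deterministic polynomial-time $m$-approximation. For 1-maxDGS the same algorithm has ratio at most $\min\{m,\sqrt n\}$.

*Proof:* Apply Lemma 7 to obtain a normal instance with $m'\le m$ gateways, and run GROW on it. By Lemma 8, Step 2 ends with no short tree. The value is therefore at least $t/m'\ge OPT/m'$.

The value is also at least 1, so the ratio is at most $\min\{m',OPT\}$. If $q\equiv1$ in the original instance, then $m'\cdot OPT\le n$, and this minimum is at most $\sqrt n$. ■

**Complexity analysis:** Step 1 uses $O(\log(mQ+1))$ maximum flow computations. Step 2 has at most $n$ iterations, each using at most $|E|$ more. The running time is polynomial even when $q$ is written in binary.

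## IV. Conclusion and Future Work

Unless P = NP, constant ratios for max-min data gathering are possible on at most three layers with general message quantities, and on at most four layers with unit messages. One further layer brings the problem within a factor $n^\varepsilon$ of its worst case on arbitrary directed graphs. With a fixed number of gateways, the threshold on arbitrary directed graphs equals that number.

The best constant for 1-maxDGS on four layers remains open, and our bound is very far from the lower bound of 2. It would also be useful to know which geometric restrictions on the network permit a constant ratio.
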